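\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[The maximum among symmetric statistics]{The Maximum Is Asymptotically
the Least Concentrated Symmetric $\ell^\infty$-Lipschitz Statistic of a
Gaussian or Weibull-Type Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the functions of a standard Gaussian vector in $\R^n$ which are
$1$-Lipschitz for the sup norm and invariant under a transitive group of
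permutations of the coordinates. We prove that the maximum has asymptotically
the largest variance among them, namely $\pi^2/(12\log n)$, and that
asymptotically extremal functions have Gumbel fluctuations up to a sign.
Neither monotonicity nor convexity is assumed. This follows from an asymptotic
solution of the isoperimetric problem for uniform enlargement among sets with
a transitive symmetry: orthants and their complements are optimal to first
order. The results extend to i.i.d.\ samples with Weibull-type tails, such as
those with density proportional to $e^{-|x|^\rho}$, $\rho>0$. The proof
transports a weighted $L^1$ inequality for the symmetric exponential measure.
The method also gives, for small $p$, a form of the Friedgut--Kalai threshold
inequality which tribes attain asymptotically.
\end{abstract}
\maketitle

\section{Introduction}

We begin with the basic example of superconcentration (cf.\ \cite{Ch}). Let $X$
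be a standard Gaussian vector in $\R^n$ and $M_n=\max_iX_i$. The Poincar\'e
inequality bounds $\Var(M_n)$ by $1$. However, after centering,
$\sqrt{2\log n}\,M_n$ converges to a Gumbel variable $\Gamma$, for which
$$
\p(\Gamma\le x)=\exp(-e^{-x}),\qquad \Var(\Gamma)=\frac{\pi^2}{6}.
$$
Tanguy \cite{Ta} recovered the correct order $1/\log n$, and its analogue for
other laws, by transporting the Poincar\'e inequality of the exponential
measure. He also stressed that such inequalities miss the shape of the Gumbel
law, whose two tails are very different, and pointed to a theorem of Bobkov
\cite{B1} which does capture it. That theorem compares monotone functions of an
exponential sample, Lipschitz for the sup norm, with the maximum.

For a Gaussian sample such a comparison fails, as the function $x_1$ shows.
Symmetry removes this example. We call a function or a set \emph{symmetric} if
it is invariant under some group of permutations acting transitively on the
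coordinates; cyclic invariance is enough. Let
$$
\Sn=\big\{f:\R^n\to\R\ \text{symmetric},\quad
|f(x)-f(x')|\le\|x-x'\|_\infty\big\}.
$$
For a measure $\mu^n$ and a Borel set $A\subset\R^n$, the uniform enlargement
and the boundary measure are
$$
A^r=\{x:\dist_\infty(x,A)<r\},\qquad
\mu^+(A)=\liminf_{r\to0}\frac{\mu^n(A^r)-\mu^n(A)}{r}.
$$
In the Gaussian case, Keller, Mossel and Sen \cite{KMS} proved that every
symmetric set of measure $t$ satisfies
\begin{equation}\label{eq.kms}
\mu^+(A)\ge c\,t(1-t)\sqrt{\log n}
\end{equation}
with a universal $c>0$. Thus all of $\Sn$ is superconcentrated. Inequality
\eqref{eq.kms} does not say which sets are optimal or which statistics
fluctuate most. Here we answer both questions asymptotically. In both cases the
answer is the maximum, so that the Gumbel law describes the worst case over the
whole class.

Our setting is the following. Let $\mu$ be a probability measure carried by an
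open interval, on which it has a continuous positive density. Let $\nu$ be the
symmetric exponential measure, with density $\frac12e^{-|y|}$, and let $T$ be
the increasing map pushing $\nu$ to $\mu$. For $y>0$, $1/T'(y)$ is the hazard
function of $\mu$ at $T(y)$. We say that $\mu$ is of \emph{Weibull type} if
\begin{equation}\tag{H}
\begin{gathered}
y\mapsto yT'(y)\text{ is regularly varying at $+\infty$ with index }\sigma>0,\\
\limsup_{y\to+\infty}T'(-y)/T'(y)\le1.
\end{gathered}
\end{equation}
The second condition says that the right tail is the dominant one. The Gaussian
law satisfies (H) with $T'(y)\sim(2y)^{-1/2}$; further examples are given in
Section~3.

From now on $X$ has law $\mu^n$, $Y$ has law $\nu^n$, $M_n=\max_iX_i$, and
$Q_f(u)=\inf\{x:\p(f(X)\le x)\ge u\}$. We set
$$
s_n=T'(\log n),\qquad H(u)=u\log\frac1u,\qquad G(u)=-\log\log\frac1u .
$$
Here $s_n$ is the scale of the fluctuations of $M_n$, $G$ is the quantile
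function of $\Gamma$, and $G'=1/H$. We can now state the main results.

\begin{thm}\label{thm.var}
Under {\rm(H)}, as $n\to\infty$,
$$
\sup_{f\in\Sn}\Var\big(f(X)\big)\sim\Var(M_n)\sim\frac{\pi^2}{6}s_n^2 .
$$
If $f_n\in\Sn$ and $\Var(f_n(X))\sim\Var(M_n)$, then every limit in law of a
subsequence of $(f_n(X)-\E f_n(X))/s_n$ is the law of $\Gamma-\E\Gamma$ or of
$\E\Gamma-\Gamma$.
\end{thm}

The second result holds uniformly over all scales of deviation.

\begin{thm}\label{thm.dev}
Assume {\rm(H)} and let $0<\eps<1$. For $n\ge n_0(\mu,\eps)$ the following
holds.
\begin{enumerate}
\item[(i)] If $A$ is a symmetric Borel set and
$t=\min\{\mu^n(A),1-\mu^n(A)\}>0$, then
$$
\mu^+(A)\ge(1-\eps)\,\frac{H(1-t)}{T'(\log(n/t))}.
$$
For each value of the measure, a set of the form $\{\max_ix_i\le b\}$ or
$\{\max_ix_i>b\}$ satisfies the reverse inequality with $1+\eps$ in place of
$1-\eps$.
\item[(ii)] If $f\in\Sn$, $m$ is a median of $f(X)$ and $m_n$ is the median of
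$M_n$, then
$$
\p\big(f(X)>m+r\big)\le\p\big(M_n>m_n+(1-\eps)r\big),\qquad r\ge0.
$$
\end{enumerate}
\end{thm}

Theorem \ref{thm.dev} is sharp for each tail separately, but it does not give
Theorem \ref{thm.var}. One must also show that the two tails cannot be extremal
together. This is the content of the next result, which solves the
isoperimetric problem for enlargements of size $s_n$. For $0<a<b<1$ let
$$
d(a,b)=\max\big\{G(b)-G(a),\ G(1-a)-G(1-b)\big\}.
$$

\begin{thm}\label{thm.iso}
Under {\rm(H)}, for fixed $0<a<b<1$ and $r>0$,
\begin{gather}
\lim_{n\to\infty}\ \sup_{f\in\Sn}\frac{Q_f(b)-Q_f(a)}{s_n}=d(a,b),
\label{eq.quant}\\
\lim_{n\to\infty}\ \inf_A\ \mu^n(A^{rs_n})
=\min\big\{a^{e^{-r}},\ 1-(1-a)^{e^{r}}\big\},\label{eq.sets}
\end{gather}
where the infimum is over symmetric Borel sets with $\mu^n(A)\ge a$.
\end{thm}

In the Gaussian case the first two theorems give the following.

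\begin{cor}\label{cor.gauss}
Let $\mu$ be the standard Gaussian law. Then
$$
\sup_{f\in\Sn}\Var\big(f(X)\big)\sim\frac{\pi^2}{12\log n}.
$$
Uniformly in $t\in(0,\frac12]$, the infimum of the boundary measure over
symmetric sets of measure $t$, or of measure $1-t$, is
$$
(1+o(1))\,(1-t)\log\frac1{1-t}\,\sqrt{2\log\frac nt}.
$$
\end{cor}

\begin{rem}
The proofs rest on Theorem \ref{thm.exp}, a dimension-free inequality for
$\nu^n$. It contains both a weight, as in \cite{Ta}, and a logarithmic gain, as
in Talagrand's inequality \cite{Tal}. It also charges a derivative differently
according to whether it points towards the origin or away from it. This last
feature produces the asymmetry of the Gumbel law.
\end{rem}

\section{Tools and proofs of the main results}

\subsection{Basic facts}

We apply $T$ to vectors coordinatewise, so that $X=T(Y)$. We need three
standard consequences of regular variation (cf.\ \cite[Section 1.5]{BGT}).
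First, $T'(y+O(1))\sim T'(y)$ as $y\to+\infty$. Second, for some $K_0$,
\begin{equation}\label{eq.potter}
T'(y+x)\le K_0(1+x)^{K_0}T'(y),\qquad y\ge1,\ x\ge0.
\end{equation}
Third, using both parts of (H), for every fixed $C>0$,
\begin{equation}\label{eq.V}
V(R):=\sup_{|y|\le R}(|y|+C)T'(y)\sim RT'(R)\to\infty,\qquad R\to\infty.
\end{equation}
In particular $s_n\log n\to\infty$. Since $\max_iY_i-\log(n/2)\to\Gamma$ in
law, we also have
\begin{equation}\label{eq.gumbel}
\big(M_n-T(\log(n/2))\big)/s_n\to\Gamma\quad\text{in law.}
\end{equation}
For $0<t\le\frac12$, let $j_n(t)$ be the density of $M_n$ at its quantile of
order $1-t$. Writing $1-t=(1-p)^n$, we find, uniformly in $t$,
\begin{equation}\label{eq.jn}
j_n(t)=\frac{np(1-p)^{n-1}}{T'(\log\frac1{2p})}
=(1+o(1))\frac{H(1-t)}{T'(\log(n/t))}.
\end{equation}

We next introduce the functions which will replace the variance. For
$\alpha,\beta>0$, write $N(z)=\alpha z_++\beta z_-$; this function is convex
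and positively homogeneous. We call $\Psi:[0,1]\to\R$
\emph{$(\alpha,\beta)$-admissible} if it is concave, vanishes at $0$ and $1$,
has a Lipschitz derivative, and satisfies
\begin{equation}\label{eq.adm}
B(u,v):=\Psi(u)+\Psi'(u)(v-u)-\Psi(v)\le N(v-u),\qquad u,v\in[0,1].
\end{equation}

\begin{lem}\label{lem.psi}
For $0<t<1$ let
$$
\Psi_t(u)=\min\Big\{\frac{H(1-u)}{H(1-t)},\frac{H(u)}{H(t)}\Big\}.
$$
For every compact interval $I\subset(0,1)$ of positive length, the function
$\Psi_I=\int_I\Psi_t\,dt$ is $(\alpha_I,\beta_I)$-admissible, where
$$
\alpha_I=\int_I\frac{dt}{H(1-t)},\qquad\beta_I=\int_I\frac{dt}{H(t)}.
$$
\end{lem}

\begin{proof}
The function $\omega(u)=-\log u/(1-u)$ is decreasing, and
$H(u)=u(1-u)\omega(u)$. Hence
\begin{equation}\label{eq.ratio}
u\mapsto H(1-u)/H(u)=\omega(1-u)/\omega(u)\quad\text{is increasing.}
\end{equation}
Fix $t$ and put $\alpha=1/H(1-t)$, $\beta=1/H(t)$. Then
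$\Psi_t(u)=\alpha H(1-u)$ on $[0,t]$ and $\Psi_t(u)=\beta H(u)$ on $[t,1]$.

The tangent to $\beta H$ at $u\in[t,1)$ takes the value $\beta u$ at $0$ and
the value $\beta(1-u)(\omega(u)-1)$ at $1$. Since $\omega(t)\le1/t$, we have
$1/\omega(t)+1/\omega(1-t)\ge1$. Therefore
$$
\omega(u)-1\le\omega(t)-1\le\omega(t)/\omega(1-t)=\alpha/\beta,
$$
and the value at $1$ is at most $\alpha(1-u)$. Symmetrically, the tangent to
$\alpha H(1-\cdot)$ at $u\in(0,t]$ takes the value $\alpha(1-u)$ at $1$ and a
value at most $\beta u$ at $0$.

The function $\Psi_t$ is concave, being a minimum of concave functions. For
$u\neq t$, the corresponding $B(u,\cdot)$ is convex, vanishes at $u$, and
satisfies \eqref{eq.adm} at $v=0$ and $v=1$. So it satisfies \eqref{eq.adm} for
all $v$. Now integrate over $t\in I$. The derivative $\Psi_t'$ is Lipschitz on
each side of $t$ and has a bounded jump at $t$, uniformly in $t\in I$. Hence
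$\Psi_I'$ is Lipschitz, and \eqref{eq.adm} extends to $u=0,1$ by continuity.
\end{proof}

\subsection{Finite product spaces}

Let $(\Omega,\pi)$ be a finite probability space. For a function $h$ on
$\Omega^m$ and $S\subset\{1,\dots,m\}$, let $h_S$ be its conditional expectation
given the coordinates in $S$. The following hypercontractive estimate for
random erasures will be used with $q$ close to $1$.

\begin{lem}\label{lem.erasure}
Let $1<q\le2$. Suppose that every point of $\Omega$ has mass at least $p>0$,
and that $\lambda:=1/q-p^{1-1/q}>0$. Let $S$ contain each index independently
with probability $s$, and define $\theta\ge0$ by $p^\theta=1-\lambda(1-s)$.
Then, for every $h:\Omega^m\to[0,1]$,
$$
\E\big[(h_S)^q\big]\le(\E h)^{1+\theta},
$$
where the expectation on the left also averages over $S$.
\end{lem}

\begin{proof}
We may assume $s<1$. Put $c=1/q$ and $\gamma=1/(1+\theta)$. Since
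$p^\theta\ge1-\lambda>p^{q-1}$, we have $c<\gamma<1$. We first prove that, for
$h\ge0$ on $\Omega$,
\begin{equation}\label{eq.onesite}
s\,\E h^q+(1-s)(\E h)^q\le(\E h^{q\gamma})^{1/\gamma}.
\end{equation}
Normalize $g=h^q$ so that $\E g=1$; then $g\le1/p$. For $0<\kappa<1$ let
$\phi_\kappa(x)=\kappa x+1-\kappa-x^\kappa\ge0$, so that
$\E g^\kappa=1-\E\phi_\kappa(g)$. As $\E h\le1$, the left side of
\eqref{eq.onesite} is at most $1-(1-s)\E\phi_c(g)$. By Bernoulli's inequality,
the right side is at least $1-\E\phi_\gamma(g)/\gamma$. It is thus enough to
show that
\begin{equation}\label{eq.phi}
\phi_\gamma/\gamma\le(1-s)\phi_c\quad\text{on }[0,1/p].
\end{equation}
At the point $1/p$ this holds, because
$$
\frac p\gamma\phi_\gamma(1/p)=1+\theta p-(1+\theta)p^{1-\gamma}
\le1-p^{1-\gamma}\le1-p^\theta=\lambda(1-s)
$$
and $p\,\phi_c(1/p)\ge\lambda$. Let $\psi=K\phi_c-\phi_\gamma$, with $K$ chosen
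so that $\psi(1/p)=0$; thus $K\le\gamma(1-s)$. We have $\psi(1)=\psi'(1)=0$, and
$\psi''(x)=x^{c-2}(K_1-K_2x^{\gamma-c})$ with $K_1,K_2>0$. So $\psi''$ changes
sign once, from positive to negative, at a point $x_*$, which lies in $(1,1/p)$
by Rolle's theorem. Convexity gives $\psi\ge0$ on $[0,x_*]$, and concavity then
gives $\psi\ge0$ on $[x_*,1/p]$. This proves \eqref{eq.phi} and
\eqref{eq.onesite}.

Consider the linear operator sending $h$ to the function on
$\Omega\times\{0,1\}$ which equals $h(x)$ at $(x,1)$ and $\E h$ at $(x,0)$. By
\eqref{eq.onesite} it is a contraction from $L^{q\gamma}(\pi)$ to
$L^q(\pi\otimes\mathrm{Bernoulli}(s))$. Since $1\le q\gamma\le q$, its tensor
powers are contractions too, by the usual application of Minkowski's
inequality. Hence $\E(h_S)^q\le(\E h^{q\gamma})^{1/\gamma}$ on $\Omega^m$.
Finally, $h^{q\gamma}\le h$ when $0\le h\le1$.
\end{proof}

Fix a base point $o\in\Omega$, and let $\Delta_ig(x)=g(x)-g(x^{i\to o})$, where
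$x^{i\to o}$ is $x$ with its $i$th coordinate replaced by $o$. In the sums
below, a term whose difference or derivative vanishes almost everywhere is read
as $0$.

\begin{prop}\label{prop.discrete}
Let $\Psi$ be $(\alpha,\beta)$-admissible and $\eps>0$. There is
$p_0=p_0(\Psi,\alpha,\beta,\eps)>0$ with the following property. If $0<p\le p_0$
and every point of $\Omega$ has mass at least $p$, then for all $m$ and all
$g:\Omega^m\to[0,1]$,
$$
\Psi(\E g)-\E\Psi(g)\le(1+\eps)\log\frac1p\,
\sum_{i=1}^m\frac{\E N(\Delta_ig)}{\log(1/\E|\Delta_ig|)}.
$$
\end{prop}

\begin{proof}
There is $M\ge\max(\alpha,\beta)$ such that $B(u,v)\le M(v-u)^2$. A geometric
mean of this bound and \eqref{eq.adm} gives, for $1<q\le2$,
\begin{equation}\label{eq.Bq}
B(u,v)\le K_q\big(\alpha(v-u)_+^q+\beta(v-u)_-^q\big),\qquad
K_q=\Big(\frac M{\min(\alpha,\beta)}\Big)^{q-1}.
\end{equation}
Choose $q$ close to $1$, and then $p_0$, so that $\lambda>0$ and
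$K_q/\lambda\le1+\eps$ for $p\le p_0$.

Reveal the coordinates at independent times, uniform on $[0,1]$, and telescope.
This gives
$$
\Psi(\E g)-\E\Psi(g)=\sum_i\int_0^1
\E\big[\Psi(g_S)-\Psi(g_{S\cup\{i\}})\big]\,ds,
$$
where $S$ contains each index other than $i$ independently with probability
$s$. Fix $i$, $S$ and $x_S$, and let $v(z)=\E[g\mid x_S,\,x_i=z]$. The graph of
$\Psi$ lies below its tangent at $v(o)$, so
$$
\Psi(\E_\pi v)-\E_\pi\Psi(v)\le\sum_z\pi(z)B\big(v(o),v(z)\big).
$$
Let $h^{z,\pm}$ be the function $(\Delta_ig)_\pm$ with $x_i$ fixed at $z$. Then
$(v(z)-v(o))_\pm\le(h^{z,\pm})_S$.

Let $h$ be one of these functions, not identically zero, and put
$k=\log\E h/\log p\ge0$. By Lemma \ref{lem.erasure},
$$
\int_0^1\E(h_S)^q\,ds\le\E h\int_0^1\big(1-\lambda(1-s)\big)^k\,ds
\le\frac{\E h}{\lambda(k+1)}.
$$
Moreover $p\,\E h\le\pi(z)\E h\le\E|\Delta_ig|$, so that
$k+1\ge\log(1/\E|\Delta_ig|)/\log(1/p)$. It remains to use \eqref{eq.Bq} and to
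sum over $z$, the two signs and $i$.
\end{proof}

\subsection{A weighted inequality for the exponential measure}

\begin{thm}\label{thm.exp}
Let $\Psi$ be $(\alpha,\beta)$-admissible and $\eps>0$. There is $C\ge1$,
independent of $n$, such that every Lipschitz function $g:\R^n\to[0,1]$ with
$\max_i\E|\partial_ig(Y)|<1/3$ satisfies
$$
\Psi\big(\E g(Y)\big)-\E\Psi\big(g(Y)\big)\le(1+\eps)\sum_{i=1}^n
\frac{\E\big[(|Y_i|+C)\,N\big(\sgn(Y_i)\partial_ig(Y)\big)\big]}
{\log\big(1/(3\,\E|\partial_ig(Y)|)\big)}.
$$
\end{thm}

\begin{proof}
Let $U_i$ be the image of $Y_i$ under the distribution function of $\nu$. Write
$g(Y)=\varphi(U)$ and $D_i(u)=\sgn(u_i-\frac12)\partial_i\varphi(u)$. With
$\bar z=\min(z,1-z)$, we have
\begin{equation}\label{eq.change}
|Y_i|=\log\frac1{2\bar U_i},\qquad
\sgn(Y_i)\partial_ig(Y)=\bar U_iD_i(U).
\end{equation}
Take an odd integer $L\ge\max(3,1/p_0)$ and expand each $U_i$ in base $L$. The
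digits are independent and uniform on $\Omega=\{0,\dots,L-1\}$. We use the base
point $o=(L-1)/2$. Let $u^{(j)}$ be the number $u$ with its $j$th digit replaced
by $o$, and put
$$
\Delta_{ij}=\varphi(U)-\varphi(U_1,\dots,U_i^{(j)},\dots,U_n).
$$

Consider the move from $U_i^{(j)}$ to $U_i$. For $z\in(0,1)$, let $P_j^+(z)$ be
the probability that it crosses $z$ going away from $\frac12$, and $P_j^-(z)$
the probability that it crosses $z$ going towards $\frac12$. We have
$$
P_j^+(z)\le\bar z,\qquad P_j^+(z)+P_j^-(z)\le L^{1-j},\qquad
P_j^-(z)=0\ \text{ if }L^{1-j}\ge3\bar z.
$$
To see this, assume by symmetry that $z<\frac12$. A crossing away from $\frac12$
requires $U_i<z$. Any crossing requires $U_i$ and $z$ to have the same first
$j-1$ digits. A crossing towards $\frac12$ requires
$z>U_i^{(j)}\ge oL^{-j}\ge L^{1-j}/3$.

In all cases $P_j^++P_j^-\le3\bar z$. Writing $\Delta_{ij}$ as the integral of
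the derivative along the move, we get from \eqref{eq.change}
\begin{equation}\label{eq.d1}
\E|\Delta_{ij}|\le3\,\E|\partial_ig(Y)|.
\end{equation}
Let $K=\max(\alpha/\beta,\beta/\alpha)$, so that $N(-x)\le KN(x)$. Since $N$ is
sublinear, the same argument gives
$$
\E N(\Delta_{ij})\le\E\big[\big(P_j^+(U_i)+KP_j^-(U_i)\big)N(D_i(U))\big].
$$
At most $1+\log(1/2\bar z)/\log L$ indices $j$ satisfy $L^{1-j}\ge3\bar z$, and
the sum of $L^{1-j}$ over the other indices is at most $5\bar z$. With
$C=(1+5K)\log L$, this yields
\begin{equation}\label{eq.d2}
\log L\sum_{j\ge1}\E N(\Delta_{ij})
\le\E\big[(|Y_i|+C)N\big(\sgn(Y_i)\partial_ig(Y)\big)\big].
\end{equation}

Let $\varphi_m$ be the conditional expectation of $\varphi(U)$ given the first
$m$ digits of every coordinate. It is a function on $\Omega^{nm}$, and its
difference in the digit $(i,j)$ is the conditional expectation of
$\Delta_{ij}$. By Jensen's inequality these differences also satisfy
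\eqref{eq.d1} and \eqref{eq.d2}. Apply Proposition \ref{prop.discrete} to
$\varphi_m$ with $p=1/L$. The result follows as $m\to\infty$, since
$\varphi_m\to\varphi(U)$ almost surely.
\end{proof}

Symmetry will be used only through the following observation: if $g$ is
symmetric, then $\E|\partial_ig(Y)|$ does not depend on $i$.

\subsection{Deviation inequality}

\begin{proof}[Proof of Theorem \ref{thm.dev}]
(i) The set $\{\max_ix_i>b\}$ of measure $t$ and its complement both have
boundary measure $j_n(t)$. The last assertion therefore follows from
\eqref{eq.jn}.

For the lower bound, apply Lemma \ref{lem.psi} to a short interval $I$ centered
at $\frac12$, for which $\alpha_I=\beta_I$. The function $\Psi=\Psi_I/\alpha_I$
is $(1,1)$-admissible. It is $1$-Lipschitz, since it is concave with
$\Psi'(0)=B(0,1)\le1$ and $-\Psi'(1)=B(1,0)\le1$. If $I$ is short enough, then
$\Psi(u)\ge\min\{H(u),H(1-u)\}/(1+\eps)$ for all $u$. By \eqref{eq.ratio},
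$\Psi(\mu^n(A))\ge H(1-t)/(1+\eps)$. Let $C$ be given by Theorem \ref{thm.exp}.

Put $\Lambda=\log(n/t)$, $R=(1+\eps)\Lambda+1$ and $\eta=te^{-\eps\Lambda}$.
Since $\Lambda\ge\log n$, all the asymptotic estimates below are uniform in $A$
and $t$. As $H(1-t)\le t$, we may assume that $\mu^+(A)\le t/T'(\Lambda)$. In
particular $A$ and its closure have the same measure. Define
$$
f_r(x)=\Big(1-\frac{\dist_\infty(x,A)}r\Big)_+,\qquad
\chi(y)=\min\{1,(R-\|y\|_\infty)_+\},
$$
and $g_r=\chi\cdot(f_r\circ T)$. The function $g_r$ is Lipschitz and symmetric.
We have
$$
\sum_i\E|\partial_if_r(X)|\le\frac{\mu^n(A^r)-\mu^n(A)}r,\qquad
\sum_i\E|\partial_i\chi(Y)|\le\p(\chi(Y)\ne1)\le\eta.
$$
Let $r\to0$ along a sequence realizing $\mu^+(A)$. By \eqref{eq.V},
$$
\limsup\ \sum_i\E\big[(|Y_i|+C)|\partial_ig_r(Y)|\big]
\le V(R)\mu^+(A)+(R+C)\eta=O(t\Lambda),
$$
where $V(R)\sim(1+\eps)^\sigma\Lambda T'(\Lambda)$. By symmetry,
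$\E|\partial_ig_r(Y)|=O(\Lambda e^{-\Lambda})$ for small $r$ in the sequence. So
the denominators in Theorem \ref{thm.exp} are at least $(1-o(1))\Lambda$.

On the other hand, $f_r\to1_A$ almost everywhere and
$\E|g_r(Y)-f_r(X)|\le\eta$. Hence the lower limit of
$\Psi(\E g_r)-\E\Psi(g_r)$ is at least $\Psi(\mu^n(A))-2\eta$. Theorem
\ref{thm.exp} now gives
$$
\frac{H(1-t)}{1+\eps}
\le(1+o(1))(1+\eps)^{1+\sigma}\,T'(\Lambda)\mu^+(A)+O(\eta).
$$
Since $\eta\le tn^{-\eps}\le2n^{-\eps}H(1-t)$, this proves (i) after a change of
$\eps$.

(ii) Let $F$ be the distribution function of $f(X)$ and $Q_M$ the quantile
function of $M_n$. We may assume $F(m+r)<1$. We have
$\{f\le x\}^h\subset\{f\le x+h\}$. So, for large $n$, (i) and \eqref{eq.jn} give
$F'(x)\ge(1-\eps)j_n(1-F(x))$ at every point of differentiability
$x\in[m,m+r]$. As $Q_M'(1-t)=1/j_n(t)$, the nondecreasing function $Q_M\circ F$
has derivative at least $1-\eps$ almost everywhere on this interval. Therefore
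$Q_M(F(m+r))\ge m_n+(1-\eps)r$, which is the claim.
\end{proof}

\subsection{Finite enlargements}

We shall enlarge a set in several steps, moving the coordinates outwards and
inwards at different speeds. Inward and outward displacements have opposite
signs. This is why $d(a,b)$ is the maximum of two integrals and not the integral
of a maximum.

\begin{proof}[Proof of Theorem \ref{thm.iso}]
By \eqref{eq.gumbel}, the functions $\max_ix_i$ and $-\max_ix_i$ give the lower
bound in \eqref{eq.quant}. For the upper bound, fix $\eps>0$ and $0<a'<a$, and
write $d=d(a',b)$. Choose $a'=t_0<\dots<t_\ell=b$ so that
$\Psi_t(u)\ge1/(1+\eps)$ whenever $t$ and $u$ belong to the same interval
$I_k=[t_{k-1},t_k]$. Let $\Psi_k,\alpha_k,\beta_k$ be associated with $I_k$ by
Lemma \ref{lem.psi}, and let $N_k$ be the corresponding function $N$. Then
\begin{equation}\label{eq.part}
\Psi_k\ge\frac{|I_k|}{1+\eps}\ \text{ on }I_k,\qquad
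\max\Big\{\sum_k\alpha_k,\sum_k\beta_k\Big\}=d.
\end{equation}
Let $C$ be a constant for which Theorem \ref{thm.exp} holds for all the
$\Psi_k$. Below, $n$ is large in terms of these data only.

\smallskip
\emph{Step 1: the enlargements.} Put $\xi(y)=\sgn(y)\log(1+|y|/C)$. For
$y,y'\in\R$, let $\rho_k(y,y')$ be the time needed to go from $y$ to $y'$ when
$\xi$ moves at speed $\beta_k$ away from $0$ and at speed $\alpha_k$ towards
$0$. On $\R^n$, set $\rho_k(y,y')=\max_i\rho_k(y_i,y_i')$. This function
satisfies the triangle inequality.

Let $f\in\Sn$ and $\tau=(1+\eps)^3/\log n$. Define successively
\begin{gather*}
A_0=\{y:\ f(T(y))\le Q_f(a),\ \|y\|_\infty\le(1+\eps)\log n\},\\
\delta_k(y)=\min_{y'\in A_{k-1}}\rho_k(y',y),\qquad A_k=\{\delta_k\le\tau\}.
\end{gather*}
These sets are compact and symmetric, and $\nu^n(A_0)\ge a-n^{-\eps}\ge t_0$.

The function $\delta_k$ is symmetric and Lipschitz, and
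$\delta_k(y')\le\delta_k(y)+\rho_k(y,y')$. Take a point of differentiability
with no zero coordinate, and move every coordinate at full speed in the
direction which increases $\delta_k$. Since $\xi'(y)=1/(|y|+C)$, we obtain
\begin{equation}\label{eq.eik}
\sum_i(|y_i|+C)\,N_k\big(-\sgn(y_i)\partial_i\delta_k(y)\big)\le1
\quad\text{almost everywhere.}
\end{equation}

\smallskip
\emph{Step 2: $\nu^n(A_k)\ge t_k$ for all $k$.} Let
$F(x)=\p(\delta_k(Y)\le x)$. We claim that, at every point of differentiability
$x>0$,
\begin{equation}\label{eq.ode}
F'(x)\ge(1+\eps)^{-2}\,\Psi_k(F(x))\log n.
\end{equation}
This is clear if $F'(x)\ge(\log n)^2$. Otherwise, let $g_h$ be the function of
$\delta_k$ which equals $1$ for $\delta_k\le x$, equals $0$ for
$\delta_k\ge x+h$, and is affine in between. By \eqref{eq.eik},
$$
\sum_i\E\big[(|Y_i|+C)N_k\big(\sgn(Y_i)\partial_ig_h(Y)\big)\big]
\le\frac{F(x+h)-F(x)}h.
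$$
By symmetry, $\E|\partial_ig_h(Y)|=O((\log n)^2/n)$ for small $h$. So the
denominators in Theorem \ref{thm.exp} are at least $\log n/(1+\eps)$. As
$h\to0$, we have $\E g_h(Y)\to F(x)$ and $\E\Psi_k(g_h(Y))\to0$. This proves
\eqref{eq.ode}.

By induction, $F(0)\ge t_{k-1}$. If we had $F(\tau)<t_k$, then $F$ would take its
values in $I_k$ on $[0,\tau]$. Inequalities \eqref{eq.part} and \eqref{eq.ode}
would then give $F(\tau)-F(0)\ge\int_0^\tau F'\ge|I_k|$, a contradiction.

\smallskip
\emph{Step 3: the total displacement.} Each $y^\ell\in A_\ell$ is the end of a
chain $y^0,\dots,y^\ell$ with $y^0\in A_0$ and $\rho_k(y^{k-1},y^k)\le\tau$. Fix
a coordinate $i$. The total variation of $k\mapsto\xi(y_i^k)$ is at most
$\tau\sum_k(\alpha_k+\beta_k)\le2\tau d$. In particular
$|y_i^k|\le(1+2\eps)\log n$ for all $k$.

Suppose that the $y_i^k$ are all positive or all negative. Then
$|\xi(y_i^\ell)|-|\xi(y_i^0)|$ lies between $-\tau\sum_k\alpha_k$ and
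$\tau\sum_k\beta_k$. Hence $|\xi(y_i^\ell)-\xi(y_i^0)|\le\tau d$, and
\eqref{eq.V} gives
$$
|T(y_i^\ell)-T(y_i^0)|\le\tau d\,V\big((1+2\eps)\log n\big)
\sim(1+\eps)^3(1+2\eps)^\sigma d\,s_n.
$$
In the remaining case, $|\xi(y_i^k)|\le2\tau d$ for all $k$. Then the $y_i^k$
lie in $[-1,1]$, and $|T(y_i^\ell)-T(y_i^0)|\le2\tau d\,V(1)=o(s_n)$.

Since $f$ is $1$-Lipschitz for the sup norm and $\nu^n(A_\ell)\ge b$, we
conclude that
$$
Q_f(b)-Q_f(a)\le(1+o(1))(1+\eps)^3(1+2\eps)^\sigma d(a',b)\,s_n,
$$
uniformly in $f\in\Sn$. Letting $\eps\to0$ and $a'\to a$ proves
\eqref{eq.quant}.

\smallskip
Finally, a number $b>a$ is smaller than the right side of \eqref{eq.sets}
exactly when $d(a,b)<r$. Applying \eqref{eq.quant} to $f=\dist_\infty(\cdot,A)$,
for which $Q_f(a)=0$, gives the lower bound in \eqref{eq.sets}. The upper bound
follows from \eqref{eq.gumbel}, using the sublevel set and the superlevel set of
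the maximum which have measure $a$.
\end{proof}

\subsection{Variance bounds}

\begin{proof}[Proof of Theorem \ref{thm.var}]
Let $f_n\in\Sn$ and $Q_n(u)=(Q_{f_n}(u)-Q_{f_n}(\frac12))/s_n$. Apply Theorem
\ref{thm.dev}(ii) to $f_n$ and $-f_n$ with $\eps=\frac12$, and use \eqref{eq.jn}
and \eqref{eq.potter}. With $\bar u=\min(u,1-u)$, we get for large $n$
$$
|Q_n(u)|\le\frac2{s_n}\int_{\bar u}^{1/2}\frac{dt}{j_n(t)}
\le K\Big(1+\log\frac1{\bar u}\Big)^K,
$$
where $K$ depends only on $\mu$. This bound is square integrable. With
\eqref{eq.gumbel}, it gives $\Var(M_n)\sim\pi^2s_n^2/6$.

By Helly's theorem, every subsequence of $(Q_n)$ has a further subsequence
converging pointwise and in $L^2(0,1)$ to a nondecreasing function $Q$. By
\eqref{eq.quant},
\begin{equation}\label{eq.Q}
Q(b)-Q(a)\le d(a,b),\qquad0<a<b<1.
\end{equation}
In particular $Q$ is continuous. It remains to show that $\Var(Q)\le\Var(G)$
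under the uniform measure on $(0,1)$, with equality only if $Q(u)$ is $G(u)$ or
$-G(1-u)$ up to an additive constant.

For $0<u<v<\frac12$, let $x,y,z$ be the three successive gaps between
$Q(u)$, $Q(v)$, $Q(1-v)$ and $Q(1-u)$. Put $w=x+y+z$ and $e=|z-x|$. Folding the
formula $\Var(Q)=\frac12\iint(Q(u)-Q(v))^2\,du\,dv$ about $\frac12$ gives
\begin{align*}
\Var(Q)&=\iint_{0<u<v<1/2}\big(x^2+z^2+(x+y)^2+(y+z)^2\big)\,du\,dv\\
&=\iint_{0<u<v<1/2}(w^2+y^2+e^2)\,du\,dv.
\end{align*}
We mark with a star the same quantities for $G$. By \eqref{eq.ratio}, the
function $1/H(t)-1/H(1-t)$ is positive for $t>\frac12$, and it is odd about
$\frac12$. Hence $z_*\ge x_*$, and $d(a,b)=G(b)-G(a)$ when $a+b\ge1$. Since also
$d(a,b)=d(1-b,1-a)$, inequality \eqref{eq.Q} yields
$$
w\le w_*,\qquad y\le y_*,\qquad\max(x,z)\le z_*.
$$
The last inequality reads $w-y+e\le w_*-y_*+e_*$. It implies
$e_*-e\ge-(w_*-w)$. As $e\le w$, we get
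$$
w(w_*-w)+y(y_*-y)+e(e_*-e)\ge(w-e)(w_*-w)\ge0.
$$
Consequently
$$
(w_*^2+y_*^2+e_*^2)-(w^2+y^2+e^2)\ge(w_*-w)^2+(y_*-y)^2+(e_*-e)^2.
$$
Integration gives $\Var(Q)\le\Var(G)=\pi^2/6$.

If equality holds, then $w=w_*$ and $e=e_*$ for all $u<v<\frac12$, by
continuity. The first identity says that $Q(1-u)-Q(u)=G(1-u)-G(u)$. The second
says that $c(u)=Q(u)+Q(1-u)$ and $c_*(u)=G(u)+G(1-u)$ satisfy
$|c(u)-c(v)|=|c_*(u)-c_*(v)|$. An isometry between subsets of $\R$ is a
translation or a reflection, so $c=\pm c_*+\text{constant}$. These are the two
announced cases.
\end{proof}

\section{Applications}

\subsection{Usual laws of extreme value theory}

Let $\mu$ have density proportional to $e^{-|x|^\rho/\rho}$, with $\rho>0$. Its
hazard function is equivalent to $x^{\rho-1}$ at infinity, and
$T(y)\sim(\rho y)^{1/\rho}$. Hence $T'(\pm y)\sim(\rho y)^{1/\rho-1}$, and (H)
holds with $\sigma=1/\rho$.

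\begin{cor}
For the density proportional to $e^{-|x|^\rho/\rho}$, with $\rho>0$ fixed,
$$
\sup_{f\in\Sn}\Var\big(f(X)\big)\sim\frac{\pi^2}6(\rho\log n)^{2/\rho-2}.
$$
\end{cor}

For $\rho>1$, this order of magnitude is obtained in \cite{Ta} for the maximum
itself. The Gamma laws and the standard logistic law satisfy (H) with
$T'(y)\to1$, so for them the supremum tends to $\pi^2/6$.

\subsection{Norms and other functions of a Gaussian vector}

Let $X$ be standard Gaussian. By Corollary \ref{cor.gauss}, every symmetric norm
with $\|x\|\le K\|x\|_\infty$ satisfies
$$
\Var(\|X\|)\le(1+o(1))\frac{\pi^2K^2}{12\log n},
$$
where $o(1)$ depends only on $n$. For the $\ell^p$ norm, $K=n^{1/p}$. When
$p\ge c\log n$, this gives the bound $O(1/\log n)$ of \cite{PVZ} with the
constant $e^{2/c}\pi^2/12+o(1)$.

Corollary \ref{cor.gauss} also applies to statistics which are not convex, and
whose symmetry group is much smaller than the full permutation group. The value
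of a zero-sum game with an i.i.d.\ Gaussian payoff matrix is one example.
Another is the largest moving median of a sample arranged on a circle.

\subsection{Thresholds of symmetric properties}

For an increasing set $A\subset\{0,1\}^n$, let $F(p)$ be its probability when
the coordinates are independent Bernoulli variables of parameter $p$.

\begin{thm}\label{thm.thr}
Let $0<a<b<1$ and $\eps>0$. There are $p_0>0$ and $n_0$ such that, for
$n\ge n_0$, $p\le p_0$ and every symmetric increasing set with $F(p)\in[a,b]$,
$$
pF'(p)\ge(1-\eps)\,\frac{\log n}{\log(1/p)}\,(1-F(p))\log\frac1{1-F(p)}.
$$
\end{thm}

\begin{proof}
Cover $[a,b]$ by finitely many intervals $I$, so short that
$\Psi_I(u)\ge\alpha_IH(1-u)/(1+\eps)$ on $I$. Take $p_0\le1/e$ suitable for all
the $\Psi_I$ in Proposition \ref{prop.discrete}. We apply that proposition to
$g=1_A$, with $\Omega=\{0,1\}$ and $o=0$. We have $\Delta_ig\ge0$. By symmetry
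and the Margulis--Russo formula, $\E\Delta_ig=pF'(p)/n$. Hence
$$
H(1-F(p))\le(1+\eps)^2\log\frac1p\ \frac{pF'(p)}{\log\big(n/(pF'(p))\big)}.
$$
If $pF'(p)\ge\log n$, there is nothing to prove. Otherwise the denominator is at
least $\log n-\log\log n$, and the result follows after a change of $\eps$.
\end{proof}

\begin{rem}
The tribes of Ben-Or and Linial \cite{BL} attain this bound asymptotically.
Split $n=km$ coordinates into $m$ blocks of size $k=o(\log n)$, and let $A$ be
the event that some block contains only ones. Then $F(p)=1-(1-p^k)^m$. When
$F(p)\in[a,b]$ and $n\to\infty$, we have $p\to0$, $k\sim\log n/\log(1/p)$ and
$pF'(p)\sim kH(1-F(p))$.
\end{rem}

\section{Remarks and comparison with existing literature}

\subsection{On the assumptions}

A lower bound on the heaviness of the tail is necessary. Take $m$ blocks of size
$k=\lfloor\log_2m\rfloor$, let $n=km$, and let $f\in\Sn$ be the largest of the
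block minima. For the uniform law on $[0,1]$,
$\p(f(X)\le x)=(1-(1-x)^k)^m$. The quartiles of $f(X)$ tend to $\frac12$, and
their distance is of order $1/\log n$. By monotone transport, this distance has
the same order for every $\mu$ with a continuous positive density.

If the index $\sigma$ in (H) were negative, we would have $s_n=o(1/\log n)$, so
Theorems \ref{thm.var} and \ref{thm.iso} would fail. We do not treat the
critical index $\sigma=0$, which includes double exponential tails, nor fixed
$p$ in Theorem \ref{thm.thr}. Our results are asymptotic: they do not identify
the exact minimizers in a given dimension.

\subsection{Weighted Poincar\'e inequalities and order statistics}

The bound of \cite{Ta} can be written
$$
\Var f(X)\le4\sum_i\E\big[T'(Y_i)^2(\partial_if(X))^2\big].
$$
In the Gaussian case it gains a logarithm when the gradient is carried by
extreme coordinates. It gives only a constant for the largest block minimum
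above, whose gradient is carried by a coordinate close to the median.
Boucheron and Thomas \cite{BT} treat order statistics through R\'enyi's
representation. Theorem \ref{thm.exp} needs no information on the size of the
relevant coordinates, because its weight and its logarithm together cover all
sizes.

\subsection{Isoperimetry for uniform enlargement}

Without symmetry, this problem was studied by Bobkov \cite{B1,B2}; see also
Barthe and Huou \cite{BH}. The profile $H$ appears in \cite{B1} for monotone
sets under the one-sided exponential measure. The idea of following a concave
function of the conditional probability, one coordinate at a time, belongs to
this line of work. Under symmetry, the closest result is \eqref{eq.kms}; see
\cite{KMS,CL,BH} for related estimates and other log-concave laws.

Optimizing the constant in \eqref{eq.kms} would not give Theorem \ref{thm.var}.
By \eqref{eq.jn} with $t$ small, an inequality $\mu^+(A)\ge c\,t(1-t)/s_n$
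requires $c\le1+o(1)$. It then leads to the logistic law, whose variance
$\pi^2/3$ is twice the correct value. Even the sharp profile of Theorem
\ref{thm.dev} leads to a law with two exponential tails. The two speeds in the
proof of Theorem \ref{thm.iso} are what excludes this law.

\subsection{Influence inequalities}

The logarithmic gain for small influences goes back to Kahn, Kalai and Linial
\cite{KKL} and Talagrand \cite{Tal}. Passing from continuous variables to their
digits is the method of Bourgain, Kahn, Kalai, Katznelson and Linial
\cite{BKKKL}; here the base is large and the direction of each crossing is
recorded. Martingale proofs of influence inequalities were given by Falik and
Samorodnitsky \cite{FS} and Rossignol \cite{Ro}, and weighted continuous
versions by Bena\"im and Rossignol \cite{BR}. Hypercontractivity of erasure
channels has been studied in information theory, see \cite{NW}.

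Friedgut and Kalai \cite{FK} proved the threshold estimate for symmetric
properties up to a constant. Rossignol \cite{Ro} obtained the factor
$\log n/\log(1/p)$ of Theorem \ref{thm.thr}, with the profile $F(1-F)$ in place
of $H(1-F)$. These arguments estimate a variance. Proposition
\ref{prop.discrete} applies instead to any admissible function: with $q$ close
to $1$, the curvature of $\Psi$ costs only a factor $1+\eps$, and for small $p$
the estimate of Lemma \ref{lem.erasure} remains asymptotically sharp.

\begin{thebibliography}{99}

\bibitem{BH} F. Barthe and B. Huou, \emph{Perimeters, uniform enlargement and
high dimensions}, arXiv:1411.3564.

\bibitem{BR} M. Bena\"im and R. Rossignol, \emph{Exponential concentration for
first passage percolation through modified Poincar\'e inequalities}, Ann. Inst.
Henri Poincar\'e Probab. Stat. 44 (2008).

\bibitem{BL} M. Ben-Or and N. Linial, \emph{Collective coin flipping}, in
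Randomness and Computation, 1990.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular
Variation}, Cambridge University Press, 1987.

\bibitem{B1} S. G. Bobkov, \emph{Isoperimetric inequalities for distributions of
exponential type}, Ann. Probab. 22 (1994).

\bibitem{B2} S. G. Bobkov, \emph{Isoperimetric problem for uniform enlargement},
Studia Math. 123 (1997).

\bibitem{BT} S. Boucheron and M. Thomas, \emph{Concentration inequalities for
order statistics}, Electron. Commun. Probab. 17 (2012).

\bibitem{BKKKL} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial,
\emph{The influence of variables in product spaces}, Israel J. Math. 77 (1992).

\bibitem{Ch} S. Chatterjee, \emph{Superconcentration and Related Topics},
Springer, 2014.

\bibitem{CL} D. Cordero-Erausquin and M. Ledoux, \emph{Hypercontractive
measures, Talagrand's inequality, and influences}, arXiv:1105.4533.

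\bibitem{FS} D. Falik and A. Samorodnitsky, \emph{Edge-isoperimetric
inequalities and influences}, Combin. Probab. Comput. 16 (2007).

\bibitem{FK} E. Friedgut and G. Kalai, \emph{Every monotone graph property has a
sharp threshold}, Proc. Amer. Math. Soc. 124 (1996).

\bibitem{KKL} J. Kahn, G. Kalai and N. Linial, \emph{The influence of variables
on Boolean functions}, Proc. 29th FOCS, 1988.

\bibitem{KMS} N. Keller, E. Mossel and A. Sen, \emph{Geometric influences}, Ann.
Probab. 40 (2012); arXiv:0911.1601.

\bibitem{NW} C. Nair and Y. N. Wang, \emph{Evaluating hypercontractivity
parameters using information measures}, Proc. IEEE ISIT, 2016.

\bibitem{PVZ} G. Paouris, P. Valettas and J. Zinn, \emph{Random version of
Dvoretzky's theorem in $\ell_p^n$}, Stochastic Process. Appl. 127 (2017).

\bibitem{Ro} R. Rossignol, \emph{Threshold for monotone symmetric properties
through a logarithmic Sobolev inequality}, Ann. Probab. 34 (2006).

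\bibitem{Tal} M. Talagrand, \emph{On Russo's approximate zero-one law}, Ann.
Probab. 22 (1994).

\bibitem{Ta} K. Tanguy, \emph{Non asymptotic variance bounds and deviation
inequalities by optimal transport}, arXiv preprint, August 2017.

\end{thebibliography}

\end{document}
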